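# The limits of easy positive sampling in preventing class-collapsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Easy positive sampling (EPS) pulls each anchor only toward its nearest same-label sample. Levi et al. proposed it as a remedy for the class collapse that label noise causes in the triplet and margin losses, and showed that it works once the number of samples is large enough. We study how far this extends to mini-batches with $b\ge2$ candidate positives per anchor. We consider global minimizers of the population loss, with squared distances, uniformly sampled negatives, $t$ balanced classes, embedding dimension $m\ge t$, and symmetric label noise of rate $0<\varepsilon\le1/(4b)$.

For the margin loss with one negative per anchor and a learned boundary shared within each class, every minimizer collapses all classes unless

$$b-1=\Omega\!\left(\frac{\log(t/\varepsilon)}{\log\min\{m,1/\varepsilon\}}\right).$$

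The bound holds for every sampler that chooses the positive by its distance rank. For $m\ge t^2$, EPS attains it up to an absolute constant. Hence, at any fixed batch size and dimension, all sufficiently small noise rates force collapse. For fixed $t$ and $b\ge3$, the dimension needed to avoid collapse is $\Theta(\varepsilon^{-1/(b-1)})$ as $\varepsilon\to0$. When each sample has its own boundary, we find the exact threshold for EPS. The triplet loss behaves differently: three positives in dimension $3t-1$ avoid collapse at all sufficiently small noise rates.

## 1 Introduction

Margin-based losses ask only that positives be closer to the anchor than negatives, so they appear to leave room for structure inside a class. Levi, Xiao, Wang and Darrell [1] observed that label noise removes this freedom: the expected loss is minimized by mapping each class to one point. As a remedy they analyzed easy positive sampling [2], which applies the loss only to the nearest positive. Their Claims 1 and 2 state that, for a fixed noise rate and sufficiently many samples, an embedding with two modes has smaller EPS loss than the collapsed embedding. The conclusion is the same for the triplet loss and the margin loss.

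In those claims the nearest positive is chosen from the whole data set. In training it is chosen from a few candidates; for example, the batches of [3] contain five images per class. It is therefore natural to ask whether a bounded number of candidates suffices, and whether a different rule for choosing the positive could work with fewer.

For the margin loss with a shared boundary, no bounded number of candidates suffices in a fixed dimension, and no rule based on distance rank changes this. The reason is a balance between two rare events. Suppose a fraction $h$ of the anchor's class is moved beyond the anchor's boundary. This helps when the sampled negative in fact belongs to the anchor's class, which has probability $\gamma\approx2\varepsilon/(t-1)$. The gain is about $\gamma h$. It hurts when all $b$ candidates lie beyond the boundary, at a cost of about $(\varepsilon+h)^b-\varepsilon^b$. Small values of $h$ give the best ratio, but Euclidean geometry limits how small $h$ can usefully be. A distribution in $\mathbb R^m$ can have mean squared distance above the boundary only if $h$ is at least of order $1/m$. Collapse is thus decided by comparing

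$$\gamma^{1/(b-1)}\qquad\text{with}\qquad\varepsilon+1/m.$$

We make this precise through an inequality between the mean distance and the distance to the nearest of $b$ samples. Embeddings built from expander graphs show that the comparison is correct up to constants for a fixed number of classes. We also find the exact threshold when each sample has its own boundary. Finally, we show that at small noise rates the triplet claim of [1] can be improved to three candidates in dimension $3t-1$. The two losses therefore respond differently to EPS once the batch is bounded. All results concern the model of Section 3.

## 2 Related Work

**Sampling methods.** Nearest positives were used for weakly supervised place recognition in [4] and developed for metric learning by Xuan, Stylianou and Pless [2]. The margin loss is due to Wu et al. [3], who considered global, class-specific and sample-specific boundaries. The closest work to ours is [1]. We take from it the noise model, the squared-distance form of the losses, and the idea of testing collapse against an embedding with two modes. It gives no lower bound on the number of positives. Our results do not contradict its claims, in which that number grows while the noise is fixed. Jiang et al. [5] study the effect of hard negative sampling on collapse in contrastive learning.

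**Class-collapsing.** Graf et al. [6] showed that minimizers of the supervised contrastive loss are collapsed simplices. Chen et al. [7] added a class-conditional term to spread the classes. Lee et al. [8] found the exact collapse threshold for a mixture of supervised and self-supervised contrastive losses, when the dimension is at least the number of samples minus one. In these works the spreading force is a term of the loss. Here it comes from label noise, and the threshold depends on the dimension. Arvanitakis, Chatziafratis and Luo [9] prove dimension lower bounds for a different problem, that of satisfying prescribed triplet comparisons.

**Distance geometry.** A matrix of low rank with unit diagonal must have large off-diagonal entries. Glazyrin and Park [10] prove a bound of this type for the sum of their absolute values, and Bukh and Cox [11] use the kernel of the matrix to bound the largest one. Our Claim 3 is a version of this known principle for squared distances. Turning a graph into a set with few distances by shifting its adjacency matrix is also classical [12]. We apply that construction to the Ramanujan graphs of Marcus, Spielman and Srivastava [13]. We are not aware of an earlier form of the nearest-neighbor inequality in Theorem 3.

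## 3 Preliminaries

The sample space is a disjoint union of $t\ge2$ equally likely classes $A_1,\dots,A_t$. Class $A_r$ carries an atomless probability measure $\mu_r$. Atomlessness is used only in the constructions, to divide a class into parts of prescribed mass.

As in [1], a sample of class $r$ receives label $y$ with probability

$$\pi_{ry}=\begin{cases}p:=1-\varepsilon&y=r,\\ q:=\varepsilon/(t-1)&y\ne r.\end{cases}$$

A sample with label $y$ therefore has law $P_y=\sum_j\pi_{yj}\mu_j$.

**Notation:** An embedding is a measurable map $f$ into $\mathbb R^m$. We write $D_{x,x'}=\|f(x)-f(x')\|^2$ and $(u)_+=\max\{u,0\}$. The margin $\alpha>0$ is fixed.

A training tuple is generated as follows. Choose labels $y\ne z$ uniformly. Independently draw an anchor $x$ and $b$ candidate positives from $P_y$, and a negative from $P_z$.

A *rank-based sampler* is a probability vector $(w_1,\dots,w_b)$. It selects the $k$-th nearest candidate with probability $w_k$. EPS is the case $w_1=1$, random sampling is the uniform vector, and hardest-positive sampling is $w_b=1$. Let $D^+$ and $D^-$ be the squared distances from the anchor to the selected positive and to the negative. The two objectives are

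$$\mathbb O_{mar}(f,\beta)=\mathbb E(D^+-\beta_x+\alpha)_++\lambda\,\mathbb E(\beta_x-D^-+\alpha)_+,$$

$$\mathbb O_{trip}(f)=\mathbb E(D^+-D^-+\alpha)_+.$$

Here $\lambda$ is the number of negatives summed per anchor. The value $\lambda=1$ corresponds to Section 4.3 of [1] with random negatives. The value $\lambda=(t-1)(b+1)$ sums over all negatives in a batch with $b+1$ samples of every label, in the manner of Appendix B of [1].

The boundary $\beta$ is optimized together with $f$. It is *sample-wise* if it may be any measurable function of $x$, and *shared* if it must be constant on each $A_r$. Our results for shared boundaries also hold when $\beta$ is a single learned number, because the corresponding constructions use only one value.

Throughout we assume

$$b\ge2,\qquad0<\varepsilon\le\frac1{4b},\qquad1\le\lambda\le(t-1)(b+1).\tag{1}$$

## 4 Class-collapsing with mini-batches

### 4.1 The collapsed solution

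An embedding is *collapsed* if it is almost everywhere constant on each class. For $m\ge t-1$, let $f_1$ map the classes to the vertices of a regular simplex of squared edge length $2\alpha$.

**Definition 1.** Collapse is *forced* for the margin loss if $(f_1,\beta\equiv\alpha)$ is a global minimizer and every global minimizer is collapsed. Collapse is *avoided*, for either loss, if some admissible solution has strictly smaller loss than every collapsed solution.

The probability that the negative belongs to the class of the anchor is

$$\gamma=pq+q(1-q).$$

Under (1) we have $\frac74q\le\gamma\le2q$ and $\lambda\gamma\le\frac34$. The main parameter is

$$\rho=(\lambda\gamma)^{1/(b-1)}.$$

For fixed $\lambda$ it increases with the number of candidates and tends to zero with the noise rate.

### 4.2 Sample-wise boundaries

Define

$$a_b=b\left(p^2\varepsilon^{b-1}+\varepsilon q(1-q)^{b-1}\right).$$

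**Theorem 1.** *Consider the margin loss with EPS, sample-wise boundaries and $m\ge t$. Collapse is forced if $\lambda\gamma\le a_b$, and avoided if $\lambda\gamma>a_b$. The first statement also holds for shared boundaries and for $m=t-1$.*

This threshold does not depend on the dimension. Above it, a small part of one class can move away and take a larger boundary with it. A shared boundary rules out this move.

### 4.3 Shared boundaries

Our main lower bound applies to all rank-based samplers.

**Theorem 2.** *Consider the margin loss with any rank-based sampler and $m\ge t-1$. With shared boundaries, collapse is forced if*

$$\rho\le\max\left\{\varepsilon,\frac1{100m}\right\}.$$

*With sample-wise boundaries, it is forced if $\rho\le\varepsilon$.*

The dimension enters through the following inequality, which makes no assumption on the distribution.

**Theorem 3.** *Let $Z,Z_1,\dots,Z_b$ be independent and identically distributed in $\mathbb R^m$, with $b\ge2$. For every $c\in\mathbb R$,*

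$$\mathbb E\|Z-Z_1\|^2-c\;\le\;(50m)^{b-1}\,\mathbb E\Big(\min_j\|Z-Z_j\|^2-c\Big)_+.$$

*The constant cannot be replaced by a number smaller than $(m/25)^{b-1}$.*

The examples that make Theorem 3 sharp also give embeddings that beat collapse.

**Theorem 4.** *Consider the margin loss with EPS, shared boundaries and $m\ge t$. Collapse is avoided if*

$$\rho\ge\min\left\{\frac34,\;35\varepsilon+\frac{200t}m\right\}.$$

*Moreover, if $\lambda\gamma>a_b$, collapse is avoided for all sufficiently large $m$.*

Thus the threshold of Theorem 1 is the limit of the shared-boundary threshold as $m\to\infty$. In a fixed dimension, Theorems 2 and 4 have the following consequences.

**Corollary 1.** *Consider the margin loss with shared boundaries, $\lambda=1$ and $m\ge t$, under (1).*

1. *If $\varepsilon\le\frac{t-1}2(100m)^{1-b}$, collapse is forced for every rank-based sampler.*
2. *Let $\Lambda=\log(t/\varepsilon)/\log\min\{m,1/\varepsilon\}$. If $b-1\le\Lambda/16$, collapse is forced for every rank-based sampler. If $m\ge t^2$ and $b-1\ge80\Lambda$, EPS avoids it.*
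3. *Fix $t$ and $b\ge3$. As $\varepsilon\to0$, the least dimension $m\ge t$ in which EPS avoids collapse is $\Theta(\varepsilon^{-1/(b-1)})$.*

We have not optimized the constants. Appendix A proves the lower bounds, and Appendix B gives the constructions.

### 4.4 The triplet loss

Part 1 of Corollary 1 has no counterpart for the triplet loss.

**Theorem 5.** *Fix $t$ and $b$. Suppose that either $b\ge3$ and $m\ge3t-1$, or $b\ge2$, $t\ge5$ and $m\ge t$. Then the triplet loss with EPS avoids collapse for all sufficiently small $\varepsilon>0$.*

In the triplet loss, the distance to the selected positive acts as a boundary that adapts to each tuple. The margin loss must fix its boundary before the candidates are drawn. The proof is in Appendix C.

## 5 Examples

We evaluate the theorems for the margin loss with EPS, $\lambda=1$ and $m\ge t$. These are consequences of the formulas; we report no training experiments.

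**Two candidates never suffice.** If $t=2$, then $a_2=2p\varepsilon=\gamma$. If $t\ge3$, then $a_2\ge2p^2\varepsilon\ge\varepsilon\ge\gamma$. By Theorem 1, batches with three samples per label force collapse for every $0<\varepsilon\le1/8$, with either kind of boundary.

**Two classes and three candidates.** Here $a_3=6p^2\varepsilon^2<\gamma$. Sample-wise boundaries therefore avoid collapse in the plane. Shared boundaries need a dimension of order $\varepsilon^{-1/2}$.

**The dimensions of Cars196.** Take $t=98$ and $m=128$, as in [1], and four samples per label, so that $b=3$. Then $a_3\ge3p^2\varepsilon^2\ge2\varepsilon/97\ge\gamma$ for $0.007\le\varepsilon\le1/12$. Collapse is forced throughout this range, with either kind of boundary.

## 6 Conclusion

In the noise model of [1], whether EPS prevents class collapse for the margin loss depends on the batch size, the noise rate and, for shared boundaries, the dimension. We found the exact threshold for sample-wise boundaries. For shared boundaries, one negative per anchor and $m\ge t^2$, we determined the required number of positives up to a constant factor, and showed that no rank-based sampler improves on EPS by more than such a factor.

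A factor of order $t$ remains between the necessary and the sufficient dimension in Theorems 2 and 4. Our analysis also does not cover distance-weighted or semi-hard negatives, boundaries indexed by the observed label, noise rates above $1/(4b)$, or the dynamics of training.

## Appendix

### A: Proofs of the lower bounds

The class of the anchor is uniform. Given that it is $r$, the anchor has law $\mu_r$, and its label is independently equal to $y$ with probability $\pi_{ry}$.

Fix an anchor $x\in A_r$, and let $\ell(x)$ be its conditional expected margin loss. Put

$$c=\beta_x-\alpha,\qquad s_j(u)=\mu_j\{x':D_{x,x'}\le u\},\qquad h(u)=1-s_r(u).$$

Define

$$g(v)=\sum_kw_k\,\mathbb P(\mathrm{Bin}(b,v)<k).$$

Then $g(0)=1$, $g(1)=0$, $g(v)\ge(1-v)^b$, and

$$-g'(v)=b\sum_kw_k\binom{b-1}{k-1}v^{k-1}(1-v)^{b-k}\in[0,b].$$

For EPS, $g(v)=(1-v)^b$.

Given $x$, we have $\mathbb P(D^+>u)=F(s(u))$ and $\lambda\mathbb P(D^-\le u)=W(s(u))$, where

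$$F(s)=\sum_y\pi_{ry}\,g\Big(\sum_j\pi_{yj}s_j\Big),\qquad W(s)=\lambda\gamma s_r+\lambda\frac{1-\gamma}{t-1}\sum_{j\ne r}s_j.$$

Writing each hinge as an integral of an indicator gives

$$\ell(x)=\int_c^\infty F(s(u))\,du+\int_{-\infty}^{c+2\alpha}W(s(u))\,du.\tag{2}$$

When $s_r=1-h$ and the other coordinates vanish, $F$ equals

$$F_0(h)=p\,g(p(1-h))+\varepsilon\,g(q(1-h)).$$

Set

$$\varphi(h)=F_0(h)-F_0(0),\qquad L^*=2\alpha\big(F_0(0)+\lambda\gamma\big).$$

By (2), the solution $(f_1,\beta\equiv\alpha)$ has loss $L^*$. We also use the three quantities

$$T=\int_c^{c+2\alpha}h\,du,\qquad U=\int_{-\infty}^c(1-h)\,du,\qquad R=\int_c^\infty h^b\,du.$$

Finally, (1) gives $p\ge7/8$ and $p^b\ge(1-\frac1{4b})^b\ge49/64$. Hence

$$bp^{b+2}\ge1,\qquad p^{2b+1}\ge\tfrac12.\tag{3}$$

**Claim 1.** *For every anchor,*

$$\ell(x)-L^*\ge\int_c^{c+2\alpha}\big(\varphi(h)-\lambda\gamma h\big)\,du+\lambda\gamma U+\frac12\int_{c+2\alpha}^\infty h^b\,du.\tag{4}$$

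*Equality holds if all samples of other classes are at squared distance exactly $c+2\alpha$ from $x$, and all samples of its own class are within that squared distance.*

*Proof.* For $j\ne r$,

$$\sum_y\pi_{ry}\pi_{yj}=2pq+(t-2)q^2=\gamma.$$

Since $\gamma\le2q\le1/4$, it follows that

$$\frac{\partial(F+W)}{\partial s_j}\ge-b\gamma+\frac{1-\gamma}{t-1}\ge\frac{-2b\varepsilon+3/4}{t-1}>0.$$

Setting these coordinates to zero can therefore only decrease $F+W$. For $c<u<c+2\alpha$ this gives

$$F+W\ge F_0(0)+\lambda\gamma+\varphi(h)-\lambda\gamma h.$$

For $u<c$ we use $W\ge\lambda\gamma(1-h)$. For $u>c+2\alpha$ we keep only the term $y=r$ of $F$. Since $1-\sum_j\pi_{rj}s_j\ge ph$, this gives $F\ge p(ph)^b\ge h^b/2$.

Substituting the three bounds in (2) proves (4). Under the stated condition, $s_j(u)=0$ for $j\ne r$ and $u<c+2\alpha$, while $F=h=0$ for larger $u$. All three bounds are then equalities. ∎

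**Claim 2.** *For $0\le h\le1$ we have $\varphi(h)\ge ah+h^b/2$, where one may take $a=a_b$ for EPS and $a=\varepsilon^{b-1}$ for any rank-based sampler.*

*Proof.* For EPS,

$$\varphi(h)=p\big[(\varepsilon+ph)^b-\varepsilon^b\big]+\varepsilon\big[(1-q+qh)^b-(1-q)^b\big].\tag{5}$$

This polynomial has nonnegative coefficients. Its linear coefficient is $a_b$, and its leading coefficient is at least $p^{b+1}\ge1/2$.

For a general sampler, the ratio

$$\frac{-g'(v)}{b(1-v)^{b-1}}=\sum_kw_k\binom{b-1}{k-1}\Big(\frac v{1-v}\Big)^{k-1}$$

is nondecreasing. With respect to the weight $b(1-v)^{b-1}$, its average over $[p(1-h),p]$ is therefore at least its average over $[0,p]$. The latter is

$$\frac{1-g(p)}{1-\varepsilon^b}\ge\mathbb P(\mathrm{Bin}(b,p)=b)=p^b.$$

Consequently

$$\begin{aligned}\varphi(h)&\ge p\big[g(p(1-h))-g(p)\big]\\&\ge p^{b+1}\big[(\varepsilon+ph)^b-\varepsilon^b\big]\\&\ge bp^{b+2}\varepsilon^{b-1}h+p^{2b+1}h^b.\end{aligned}$$

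Now apply (3). ∎

Together, Claims 1 and 2 give

$$\ell(x)-L^*\ge aT+\tfrac12R-\lambda\gamma(T-U).\tag{6}$$

We will also use the following observation.

**Remark 1.** If $R=U=0$ for almost every anchor, then $f$ is collapsed. Indeed, for almost every $x\in A_r$ we then have $D_{x,x'}=\beta_x-\alpha$ for $\mu_r$-almost every $x'$. For almost every such $x$, the point $f(x)$ lies in the support of the image of $\mu_r$. Thus $D_{x,x'}$ is arbitrarily small with positive probability, and its constant value must be zero.

*Proof of the first statement of Theorem 1 and the last statement of Theorem 2.* In both cases $\lambda\gamma\le a$, with $a$ as in Claim 2. By (6),

$$\ell(x)-L^*\ge\tfrac12R+\lambda\gamma U\ge0$$

for every anchor and every boundary. So $(f_1,\beta\equiv\alpha)$ is a minimizer, and any minimizer has $R=U=0$ almost everywhere. Remark 1 completes the proof. ∎

We turn to the geometric part.

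**Claim 3.** *If $Z,Z'$ are independent and identically distributed in $\mathbb R^m$ and $c\ge0$, then*

$$\mathbb E\,\big|\|Z-Z'\|^2-c\big|\ge\frac c{2m+1}.$$

*Proof.* Take $n=2m+2$ independent copies $Z_i$, and write $D_{ij}=\|Z_i-Z_j\|^2$. The space

$$V=\Big\{\xi\in\mathbb R^n:\ \sum_i\xi_i=0,\ \sum_i\xi_iZ_i=0\Big\}$$

has dimension at least $m+1$. Expanding the squared distances shows that $\sum_{i,j}\xi_i\xi_j(D_{ij}-c)=0$ for every $\xi\in V$.

Sum this identity over an orthonormal basis of $V$. If $\Pi$ is the orthogonal projection onto $V$, we obtain

$$c\dim V=\sum_{i\ne j}\Pi_{ij}(D_{ij}-c).$$

The matrix $2\Pi-I$ is orthogonal, so $|\Pi_{ij}|\le1/2$ for $i\ne j$. Taking expectations gives

$$c(m+1)\le\tfrac12(2m+2)(2m+1)\,\mathbb E|D_{12}-c|,$$

which is the claim. ∎

*Proof of the inequality in Theorem 3.* Put $D=\|Z-Z_1\|^2$ and $h_z(u)=\mathbb P(\|z-Z_1\|^2>u)$. Then

$$\bar R:=\mathbb E\Big(\min_j\|Z-Z_j\|^2-c\Big)_+=\mathbb E\int_c^\infty h_Z(u)^b\,du.$$

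We may assume that $\bar R$ is finite. The case $c<0$ follows from the case $c=0$, because both $\mathbb ED-c$ and $\bar R$ increase by $|c|$. So let $c\ge0$.

We first bound the contribution of large distances. Let

$$M(z)=\inf\{u\ge c:h_z(u)<1/2\}.$$

Since $h_z\ge1/2$ on $[c,M(z))$, we have $\mathbb E(M(Z)-c)\le2^b\bar R$.

A ball centered at $z$ with squared radius greater than $M(z)$ has probability greater than $1/2$. Any two such balls intersect, so

$$\|z-z'\|^2\le\big(\sqrt{M(z)}+\sqrt{M(z')}\big)^2\le2M(z)+2M(z').$$

It follows that

$$\mathbb E(D-4c)_+\le4\,\mathbb E(M(Z)-c)\le2^{b+2}\bar R.$$

Next let $\eta=1/(12m+6)$. For all $h\ge0$,

$$h\le\eta+\tfrac12\eta^{1-b}h^b.$$

This is clear for $h\le\eta$. For $v=h/\eta\ge1$ it follows from $v\le1+v^2/2\le1+v^b/2$. Integrating over $[c,4c]$ gives

$$\begin{aligned}\mathbb E(D-c)_+&=\mathbb E\int_c^{4c}h_Z(u)\,du+\mathbb E(D-4c)_+\\&\le3c\eta+\big(\tfrac12\eta^{1-b}+2^{b+2}\big)\bar R.\end{aligned}$$

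By Claim 3, $\mathbb E|D-c|\ge6c\eta$. The terms containing $c$ therefore cancel in

$$\mathbb ED-c=2\,\mathbb E(D-c)_+-\mathbb E|D-c|\le\big(\eta^{1-b}+2^{b+3}\big)\bar R.$$

Finally, $\eta^{1-b}+2^{b+3}\le(18m)^{b-1}+32^{b-1}\le(50m)^{b-1}$. ∎

*Proof of Theorem 2 for shared boundaries.* Put $a=\varepsilon^{b-1}$ and $C=(50m)^{b-1}$. The hypothesis implies $\lambda\gamma\le\max\{a,1/(2C)\}$. Hence

$$\tau:=\frac{\lambda\gamma}{a+1/(2C)}<1.$$

Take a solution of finite loss and fix a class $A_r$. The number $c$ is constant on this class. Let bars denote averages over anchors drawn from $\mu_r$. By (6), $\bar R$ is finite.

If $x,x'$ are independent with law $\mu_r$, then $\bar T\le\mathbb E(D_{x,x'}-c)_+$ and $\bar U=\mathbb E(c-D_{x,x'})_+$. Theorem 3 gives

$$\bar T-\bar U\le\mathbb ED_{x,x'}-c\le C\bar R.$$

We also have $\bar T-\bar U\le\bar T$. Combining the two bounds,

$$\lambda\gamma(\bar T-\bar U)=\tau\Big(a+\frac1{2C}\Big)(\bar T-\bar U)\le\tau\big(a\bar T+\tfrac12\bar R\big).$$

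Averaging (6) now yields

$$\bar\ell-L^*\ge(1-\tau)\big(a\bar T+\tfrac12\bar R\big)\ge0.$$

This holds for every class, so $(f_1,\beta\equiv\alpha)$ is a minimizer. Any minimizer has $\bar T=\bar R=0$ in every class, and then (6) gives $\bar U=0$. By Remark 1 it is collapsed. ∎

### B: Embeddings that avoid collapse

In this appendix the sampler is EPS. By (5), $\psi(h)=\varphi(h)/h$ is a polynomial with nonnegative coefficients, and $\psi(0)=a_b$. For $0\le h\le1$, the second term of (5) is at most

$$b\varepsilon qh\le qh/4\le\lambda\gamma h/7.$$

Applying the mean value theorem to the first term gives

$$\psi(h)\le b(\varepsilon+h)^{b-1}+\lambda\gamma/7\qquad(0\le h\le1).\tag{7}$$

**Claim 4.** *Every collapsed embedding, with any boundary, has margin loss at least $L^*$.*

*Proof.* For almost every anchor, $h$ takes only the values $0$ and $1$. We have $\varphi(0)=0$ and

$$\varphi(1)=1-F_0(0)\ge1-\varepsilon-\varepsilon^b>\tfrac34\ge\lambda\gamma.$$

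All terms on the right of (4) are therefore nonnegative. ∎

To avoid collapse it is thus enough to achieve a loss below $L^*$.

*Proof of the second statement of Theorem 1.* Place $f_1$ in the first $t-1$ coordinates. Move a subset of $A_1$ of mass $\eta$ by $\sqrt\alpha$ along coordinate $t$. Give the moved samples the boundary $2\alpha$ and all other samples the boundary $\alpha$. There are three kinds of anchor.

1. An unmoved anchor of $A_1$ has $c=0$. Here $h=\eta$ on $[0,\alpha)$ and $h=0$ afterwards. The equality case of Claim 1 gives $\ell-L^*=\alpha(\varphi(\eta)-\lambda\gamma\eta)$.
2. A moved anchor has $c=\alpha$. The other classes are at squared distance $3\alpha=c+2\alpha$. Here $T=0$ and $U=\alpha\eta$, so the equality case gives $\ell-L^*=\alpha\lambda\gamma\eta$.
3. For an anchor of another class, the moved samples are at squared distance $3\alpha$ instead of $2\alpha$. Its loss increases only when all $b$ candidates are moved samples. Hence $\ell-L^*\le\alpha\eta^b$.

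Summing over the classes,

$$\begin{aligned}\frac t\alpha(\mathbb O_{mar}-L^*)&\le(1-\eta)\big(\varphi(\eta)-\lambda\gamma\eta\big)+\lambda\gamma\eta^2+(t-1)\eta^b\\&=(a_b-\lambda\gamma)\eta+O(\eta^2).\end{aligned}$$

If $\lambda\gamma>a_b$, this is negative for small $\eta$. ∎

For shared boundaries we use Theorem 1.1 of [13]. For every $d\ge3$ and every even $N\ge2$, it provides a $d$-regular bipartite multigraph on $N$ vertices whose adjacency eigenvalues, apart from one copy each of $d$ and $-d$, have absolute value at most $2\sqrt{d-1}$.

Let $B$ be the adjacency matrix of this graph, let $J$ be the all-ones matrix, and put

$$\theta=2\sqrt{d-1}<d,\qquad G=\theta I-B+\frac{d-\theta}NJ.$$

The matrix $G$ annihilates the all-ones vector and is positive semidefinite on its orthogonal complement. So for $\delta=\alpha/d$ there are vectors $v_1,\dots,v_N\in\mathbb R^{N-1}$ with Gram matrix $\delta G/2$. Write

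$$c=\delta\theta,\qquad\sigma=\delta(d-\theta)/N.$$

Since $B$ has zero diagonal,

$$\|v_i\|^2=\frac{c+\sigma}2,\qquad\|v_i-v_j\|^2=c+\delta B_{ij}\quad(i\ne j).$$

Under the uniform distribution on these vectors, every anchor satisfies

$$h(u)\le\frac dN\ \text{ for }u\ge c,\qquad h(u)=0\ \text{ for }u\ge c+\alpha,\qquad T=\frac{\delta d}N,\qquad U=\frac{\delta\theta}N.\tag{8}$$

*Proof of the sharpness statement in Theorem 3.* Take $d=5$, so that $\theta=4$, and let $N\in\{m,m+1\}$ be even. By (8), the left side of the inequality is $T-U=\delta/N$. The expectation on the right is

$$R\le(5/N)^{b-1}\,5\delta/N.$$

Their ratio is at least $(N/5)^{b-1}/5\ge(m/25)^{b-1}$. ∎

**Claim 5.** *Let $d\ge3$, let $N\ge2$ be even, and let $m\ge tN-1$. Collapse is avoided with a single constant boundary if*

$$\psi(d/N)<\Big(1-\frac{2\sqrt{d-1}}d\Big)\lambda\gamma.$$

*Proof.* Let $e_1,\dots,e_t\in\mathbb R^{t-1}$ be a regular simplex of squared edge length $2\alpha-\sigma>0$. Give each class its own copy of $\mathbb R^{N-1}$, orthogonal to the simplex and to the other copies. The total dimension is $tN-1$.

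Divide $A_r$ into $N$ parts of equal mass. Map part $i$ to $e_r+v_i$, with $v_i$ taken in the copy belonging to class $r$. Set $\beta\equiv c+\alpha$.

Samples of different classes are at squared distance

$$(2\alpha-\sigma)+(c+\sigma)=c+2\alpha.$$

Claim 1 therefore holds with equality. By (8) and the monotonicity of $\psi$, every anchor satisfies

$$\ell-L^*\le\psi(d/N)\,T-\lambda\gamma(T-U)=\frac\delta N\big[d\,\psi(d/N)-(d-\theta)\lambda\gamma\big]<0.$$

∎

*Proof of Theorem 4.* First suppose that $\rho\ge35\varepsilon+200t/m$. Since $\rho<1$, we have $m/t>200$. Let $N$ be the largest even integer not exceeding $m/t$. Then $N>0.99\,m/t$, and so $35(\varepsilon+5/N)<\rho$.

Using $b/2\le35^{b-2}$, we obtain

$$\tfrac{35}2\,b\,(\varepsilon+5/N)^{b-1}<\rho^{b-1}=\lambda\gamma.$$

By (7),

$$\psi(5/N)<\big(\tfrac2{35}+\tfrac17\big)\lambda\gamma=\lambda\gamma/5.$$

Claim 5 applies with $d=5$.

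Next suppose that $\rho\ge3/4$. Here we use an embedding with two modes, as in [1]. Place classes $2,\dots,t$ at the vertices of a regular simplex of squared edge length $2\alpha$ in $\mathbb R^t$. Its squared circumradius is less than $\alpha$. The points at squared distance $2\alpha$ from all its vertices therefore form a circle of squared radius greater than $\alpha$. Map the two halves of $A_1$ to two points of this circle at squared distance $\alpha$ from each other, and set $\beta\equiv\alpha$.

By the equality case of Claim 1, anchors outside $A_1$ have loss $L^*$. Anchors in $A_1$ have

$$\ell-L^*=\frac\alpha2\big(\psi(1/2)-\lambda\gamma\big).$$

Since $\varepsilon+p/2\le9/16$, equation (5) gives

$$\psi(1/2)\le2\Big(\frac9{16}\Big)^b+\frac{\lambda\gamma}7\le\frac{27}{32}\Big(\frac34\Big)^{b-1}+\frac{\lambda\gamma}7\le\Big(\frac{27}{32}+\frac17\Big)\lambda\gamma<\lambda\gamma.$$

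Finally suppose that $\lambda\gamma>a_b$. Choose $d$ so large that $(1-2\sqrt{d-1}/d)\lambda\gamma>a_b$. Since $\psi(d/N)\to a_b$ as $N\to\infty$, Claim 5 applies for all sufficiently large $m$. ∎

*Proof of Corollary 1.* Part 1 follows from Theorem 2 and $\gamma\le2\varepsilon/(t-1)$.

For part 2, put $K=\min\{m,1/\varepsilon\}\ge2$. Since $\varepsilon/t\le1/16$,

$$\varepsilon/t\le\gamma\le4\varepsilon/t\le(\varepsilon/t)^{1/2}.$$

If $b-1\le\Lambda/16$, then $\rho\le K^{-8}\le1/(100K)$, and Theorem 2 applies.

If $b-1\ge80\Lambda$, then $\rho\ge K^{-1/80}$. When $m\ge t^2$ we also have $35\varepsilon+200t/m\le235K^{-1/2}$. For $K\ge235^4$, this is at most $K^{-1/4}\le\rho$. For $K<235^4$, we have $\rho\ge235^{-1/20}>3/4$. Theorem 4 applies in both cases.

For part 3, note that $\rho=\Theta(\varepsilon^{1/(b-1)})$. Since $b\ge3$, we have $\rho\ge70\varepsilon$ for small $\varepsilon$. Collapse is then forced for $t\le m\le1/(100\rho)$ by Theorem 2, and avoided for $m\ge400t/\rho$ by Theorem 4. ∎

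### C: The triplet loss with Easy Positive Sampling

**Claim 6.** *Every collapsed embedding satisfies $\mathbb O_{trip}(f)\ge\alpha p^b(\varepsilon+\gamma)$.*

*Proof.* Fix the class $r$ of the anchor. Let $\Delta_j$ be the squared distance between the images of classes $r$ and $j$, so that $\Delta_r=0$. Let $y$ be the label of the anchor and $j$ the class of the negative. The pair $(y,j)$ has probability

$$\pi_{ry}\frac{1-\pi_{yj}}{t-1}.$$

Independently of this pair, all candidates are correctly labeled with probability $p^b$. On that event the loss is $(\Delta_y-\Delta_j+\alpha)_+$. We divide the pairs into three groups.

1. The pair $(r,r)$ contributes $\alpha pq$.
2. The pairs with $y,j\ne r$ have total probability $\varepsilon-q(1-q)$, and their probabilities are symmetric in $y$ and $j$. Since $(u+\alpha)_++(-u+\alpha)_+\ge2\alpha$, they contribute at least $\alpha(\varepsilon-q(1-q))$.
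3. For each $j\ne r$, the pairs $(r,j)$ and $(j,r)$ together contribute
$$\frac{1-q}{t-1}\big[p(\alpha-\Delta_j)_++q(\Delta_j+\alpha)\big]\ge\frac{2\alpha q(1-q)}{t-1}.$$

The contributions sum to at least $\alpha(\varepsilon+pq+q(1-q))=\alpha(\varepsilon+\gamma)$. ∎

*Proof of Theorem 5.* All implied constants depend only on $t$, $b$ and $\alpha$. By Claim 6, every collapsed embedding has loss at least

$$\alpha(t+1)q-O(\varepsilon^2).$$

In both embeddings below, squared distances are at most $\alpha$ within a class and lie in $[2\alpha,3\alpha]$ between classes. The loss is bounded, so tuples with at least two wrong labels contribute $O(\varepsilon^2)$.

The loss is zero if no label is wrong. It is also zero if the only wrong label belongs to a candidate, because $b\ge2$, or if it belongs to a negative lying outside the class of the anchor. Three events remain. Their probabilities, up to $O(\varepsilon^2)$, are as follows.

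1. Only the negative is mislabeled, and it lies in the class of the anchor. The probability is $q$.
2. Only the anchor is mislabeled, and the negative lies in the class of the anchor. The probability is $q$.
3. Only the anchor is mislabeled, and the negative lies in a third class. The probability is $(t-2)q$.

On each of these events, $D^+-D^-+\alpha\ge0$ in both embeddings. The conditional loss is therefore $\mathbb ED^+-\mathbb ED^-+\alpha$.

Suppose that $b\ge3$ and $m\ge3t-1$. Map the three thirds of each class to the vertices of an equilateral triangle of squared side $\alpha$. Center the triangles at the vertices of a regular simplex of squared edge $4\alpha/3$. Place them in planes orthogonal to one another and to the simplex. All squared distances between classes then equal $2\alpha$.

In units of $\alpha$, the three conditional losses are $(2/3)^b+1/3$, $7/3$ and $1$. Hence

$$\mathbb O_{trip}=\alpha q\big(t+\tfrac23+(2/3)^b\big)+O(\varepsilon^2).$$

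Since $(2/3)^b\le8/27<1/3$, this is below the bound for collapsed embeddings when $\varepsilon$ is small.

Now suppose that $b\ge2$, $t\ge5$ and $m\ge t$. Add one coordinate to $f_1$, equal to $0$ on one half of each class and to $\sqrt\alpha$ on the other half. In units of $\alpha$, the three conditional losses are $\frac12+2^{-b}$, $\frac52+2^{-b}$ and $\frac12+2^{-b}$. Hence

$$\mathbb O_{trip}=\alpha q\big(2+t(\tfrac12+2^{-b})\big)+O(\varepsilon^2).$$

Since $2+3t/4<t+1$ for $t\ge5$, this too is below the bound for collapsed embeddings when $\varepsilon$ is small. ∎
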